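# NONQUADRATIC LOSS AND THE LIMITS OF THE POLYDISC TRANSFORM IN MINIMAX POISSON ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $p$ independent Poisson counts have mean $\tau$ in a dilated bounded domain $mT$. For normalized quadratic loss, Johnstone and MacGibbon showed that the second-order term of the minimax risk is a Dirichlet eigenvalue in dimension $2p$. They suggested that this persists for losses $\sum_i w((\hat\tau_i-\tau_i)/\sqrt{\tau_i})$. For even convex $w$, under mild smoothness and growth conditions, we show that it can persist only if an explicit constant $\kappa(w)$ vanishes. If $\kappa<0$, as for $|z|^q$ with $q>2$, even the *leading* term exceeds its Gaussian value when $T$ meets a coordinate face. For every sufficiently large integer $d$, we construct a convex loss whose second-order term is a Dirichlet eigenvalue in dimension $dp$, for all $T$ with Lipschitz polydisc transform. Quadratic loss is a critical point. Along smooth bounded even perturbations $z^2+\varepsilon v(z)$ with $\kappa\sim-\alpha\varepsilon$, $\alpha>0$, the minimax risk of one unrestricted mean equals the Gaussian value for small $\varepsilon\le0$. It exceeds that value by $(C+o(1))e^{-\pi/\sqrt{\alpha\varepsilon}}$ as $\varepsilon\downarrow0$, and we determine $C$.

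*Key words and phrases.* Polydisc transform, second-order minimax, nonquadratic loss, inverse-square potential, Bayes risk lower bound, effective dimension.

## 1. Introduction

A minimax calculation begins with a choice of loss, usually made for convenience. One hopes that its conclusions describe the experiment and the constraint, and would survive a different choice. Poisson estimation offers a striking conclusion on which to test that hope.

Let $X_1,\dots,X_p$ be independent Poisson variables with mean vector $\tau\in T\subset R_+^p=[0,\infty)^p$. Put

$$R(\delta,\tau)=E_\tau\sum_i w\Big(\frac{\delta_i(X)-\tau_i}{\sqrt{\tau_i}}\Big),\qquad \rho_w(T)=\inf_\delta\ \sup_{\tau\in T\cap(0,\infty)^p}R(\delta,\tau).\tag{1}$$

For an integer $d\ge2$ let

$$\Omega_d=\{(\omega_1,\dots,\omega_p)\in(R^d)^p:\ (|\omega_1|^2,\dots,|\omega_p|^2)\in T\},$$

and let $\lambda(\Omega_d)$ be its principal Dirichlet eigenvalue. The set $\Omega_2$ is the polydisc transform of $T$. For $w(z)=z^2$ and sufficiently smooth $T$, Johnstone and MacGibbon (1992, 1993) proved

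$$\rho_w(mT)=p-\lambda(\Omega_2)/m+o(m^{-1}).\tag{2}$$

Remark 1 of their 1992 paper suggests that the transform and its eigenvalue keep their role for other suitable $w$. How far can (2) be extended in this direction?

The answer turns on one number. Let $E_*$ and $\mathrm{Var}_*$ refer to a variable $Z$ with density proportional to $w''\phi$, where $\phi$ is the standard normal density, and set

$$\kappa=\tfrac1{36}\{1+E_*Z^2-\mathrm{Var}_*Z^2\}.\tag{3}$$

For $w=|z|^q$, $q>1$, this is $(2-q)/36$. For the losses and domains defined below, our findings are as follows.

1. If $\kappa<0$ and $T$ meets a coordinate face, the Gaussian approximation fails at first order (Section 3).
2. An expansion of the form (2), with any constants, can hold for all Lipschitz $T$ only if $\kappa=0$ (Section 4).
3. For *subcritical* losses, each Poisson mean counts as $2+2\sqrt\kappa$ dimensions instead of two. Every sufficiently large dimension occurs (Section 4).
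4. Quadratic loss separates the regimes in 1 and 3. Along smooth bounded perturbations that change $\kappa$ to first order, we find the exact asymptotics of the transition (Section 5).

A change of loss adds the potential $\kappa\sum_i|\omega_i|^{-2}$ to the operator $-\Delta$ on $\Omega_2$. Away from the faces, such a term is to be expected from Levit's (1982, 1985) theory. But Hardy's inequality fails in the plane, so an arbitrarily weak potential of this form matters greatly at the faces. There the counts are small, and the normal approximation must be joined to the exact Poisson problem. This is the new part of the work. Section 6 discusses the literature, and the Appendix contains the longer calculations.

NOTATION. Unless starred, expectations involving $Z$ are standard normal. With $\mathrm{He}_k$ the monic Hermite polynomials, put $w_k=E\,w(Z)\mathrm{He}_k(Z)$ and

$$\mu=w_0,\qquad a=\frac{w_2}2,\qquad b=-\frac{w_4}{6w_2},\qquad \kappa=b^2-\frac1a\Big(\frac{w_4}{24}+\frac{w_6}{72}\Big).\tag{4}$$

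This agrees with (3), since $w_{k+2}/w_2=E_*\mathrm{He}_k(Z)$. The number $\mu$ is the minimax risk for an unrestricted normal mean. Its Poisson counterpart is $\bar\rho=\rho_w(R_+)$. We write $p_\tau(x)$ for Poisson probabilities and $D_i$ for partial derivatives. We fix a smooth $\chi:R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

DEFINITIONS. (i) A *domain* is a nonempty bounded, connected, relatively open subset of $R_+^p$. It is *Lipschitz* if $\Omega_2$ has Lipschitz boundary.

(ii) Throughout, $w$ is even, convex, not identically zero and of polynomial growth, with $w(0)=0$ and $w'$ locally absolutely continuous. Thus $a>0$. The class $\mathcal V$ consists of the even smooth functions $v$ with $v(0)=0$ that are bounded along with each derivative.

(iii) For $p=1$, an estimator is *regular* if $\delta(0)=0$ and $\delta(x)=x+g(x)$ for $x\ge1$, where $g\in C^2[1,\infty)$ and $N_g(x)=|g|+x|g'|+x^2|g''|$ is bounded.

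(iv) The loss is *subcritical* if, for some regular $\delta$ and some $\eta>0$,

$$R(\delta,\tau)\le\mu-\eta/(1+\tau)\quad\text{for all }\tau>0.$$

## 2. Risk expansions for $p=1$

For a function $G$ on the nonnegative integers with $G(0)=0$, put

$$PG(\tau)=2E_\tau\{G(X+1)-G(X)\}=2\frac{d}{d\tau}E_\tau G(X).$$

Summation by parts, as in Hudson (1978), gives

$$E_\tau\frac{(X+G(X)-\tau)^2}{\tau}=1+PG(\tau)+E_\tau\frac{G(X+1)^2}{X+1}.\tag{5}$$

For other losses we use two expansions, proved in the Appendix.

**LEMMA 1.** (i) *As $\tau\to\infty$, uniformly over regular estimators with $N_g\le C$,*

$$R(\delta,\tau)=\mu+a\Big\{2g'(\tau)+\frac{(g(\tau)-b)^2-\kappa}{\tau}\Big\}+o(\tau^{-1}).\tag{6}$$

(ii) *If $w=z^2+\varepsilon v$ with $v\in\mathcal V$, and $N_g(x)\le C\min(1,\varepsilon x^{1/8})$, the remainder is $O(\varepsilon\tau^{-11/8})$, uniformly in small $\varepsilon>0$.*

Given a prior weight $f\ge0$, let $V$ have the Gamma$(x+1)$ density $\tau\mapsto p_\tau(x)$, and set

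$$\Psi_x(y)=E\Big[w\Big(\frac{x+y-V}{\sqrt V}\Big)f(V)\Big].\tag{7}$$

Each $\Psi_x$ is convex, and $\int R(\delta,\tau)f(\tau)\,d\tau=\sum_x\Psi_x(\delta(x)-x)$.

**LEMMA 2.** *Suppose $f+x|f'|+x^2|f''|\le B$ on $[x/2,2x]$, and $f(\tau)\le B(1+x+\tau)^C$ everywhere. For large $x$ and $|y|\le\sqrt x$,*

$$x\Psi_x'(y)=\Big(w_2y+\frac{w_4}6\Big)f(x)-w_2xf'(x)+O\Big(\frac{y^2f(x)+|yxf'(x)|+B}{\sqrt x}\Big).\tag{8}$$

*The same holds with $v\in\mathcal V$ in place of $w$.*

## 3. A lower bound

Define

$$\lambda_\kappa(T)=\inf\Big\{\sum_i\int\Big(4t_i(D_iu)^2+\frac{\kappa u^2}{t_i}\Big)dt:\ u\in C_0^\infty(T\cap(0,\infty)^p),\ \int u^2=1\Big\}.\tag{9}$$

Johnstone and MacGibbon (1992, Section 4) show that $\lambda_0(T)=\lambda(\Omega_2)$. For $\kappa<0$ the infimum may be $-\infty$.

**PROPOSITION 3.** *For every domain $T$,*

$$\liminf_{m\to\infty}m\{\rho_w(mT)-p\mu\}\ge-a\lambda_\kappa(T).$$

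PROOF. First let $p=1$, $u\in C_0^\infty(0,\infty)$ and $f(\tau)=u^2(\tau/m)$. Put $\Delta_x=\Psi_x(b)-\inf\Psi_x$. Comparison with $X+b$ and Lemma 1 give

$$\inf_\delta\int R(\delta,mt)u^2\,dt=\mu\int u^2-\frac{a\kappa}m\int\frac{u^2}t-\frac1m\sum_x\Delta_x+o(m^{-1}).$$

We claim that $\sum_x\Delta_x\to4a\int tu'^2$. Terms with $t=x/m$ outside a compact neighborhood of the support of $u$ in $(0,\infty)$ have exponentially small sum. For the other terms, (8) reads

$$x\Psi'_x(y)=2a\,u(t)\{(y-b)u(t)-2tu'(t)\}+O\big(m^{-1/2}\{1+y^2u(t)^2\}\big).\tag{10}$$

Let $K=1+2\sup|tu'|$ and let $A$ be a large constant. If $|u(t)|\ge Am^{-1/2}$, then (10) shows that $\Psi_x'$ changes sign between the points $b\pm K/|u(t)|$, and that $|\Psi_x'(b)|\le C|u(t)|/m$. By convexity, $\Delta_x\le C/m$. If $|u(t)|<Am^{-1/2}$, then $\Delta_x\le\Psi_x(b)\le C/m$, because $u$ is Lipschitz.

Now fix $t$ and take $x=\lfloor mt\rfloor$. If $u(t)\ne0$, then (10) and convexity give $m\Delta_x\to4atu'(t)^2$. If $u(t)=u'(t)=0$, then $f(V)\le C|V/m-t|^4$ and $m\Delta_x\to0$. Only countably many $t$ remain, so dominated convergence proves the claim.

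For general $p$, give $\tau/m$ the density $u^2$. When estimating $\tau_i$, reveal all the other means. This can only lower the Bayes risk, and it makes the other counts irrelevant. Apply the univariate result to each section of $u$. The sections have a common compact support and bounded derivatives, so the $O(m^{-1})$ bounds above are uniform. Integrate over the sections by dominated convergence, sum over $i$, and minimize over $u$. □

In particular $\bar\rho\ge\mu$. The next result shows that the inequality can be strict, even when small means are excluded.

**THEOREM 4.** *Suppose $\kappa<0$. Then $\rho_w([A,\infty))>\mu$ for every $A\ge0$. If a domain $T$ contains a point with $k\ge1$ vanishing coordinates, then*

$$\liminf_{m\to\infty}\rho_w(mT)\ge p\mu+k(\bar\rho-\mu)>p\mu.$$

*If $0\in T$, then $\rho_w(mT)\to p\bar\rho<\infty$.*

PROOF. For $p=1$, the substitution $t=e^y$ turns the integral in (9) into $\int(4u_y^2+\kappa u^2)\,dy$. This is negative for a sufficiently wide bump. Hence $\lambda_\kappa((1,K))<0$ for some $K$, and Proposition 3 gives $\rho_w((m,Km))>\mu$ for all large $m$.

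Next, $\rho_w([1/n,n])\uparrow\bar\rho<\infty$. For finiteness, use $\delta(x)=x1\{x\ge x_0\}$ with $x_0$ larger than the growth exponent of $w$. For convergence, take nearly minimax rules on $[1/n,n]$. Their risks at $\tau=1$ are bounded, so a subsequence converges pointwise, and Fatou's lemma applies to the limit.

Minimax risks add over products of compact intervals in $(0,\infty)$, as product priors show. For fixed $n$ and large $m$, the set $mT$ contains such a product with $k$ factors $[1/n,n]$. The other factors are $m$ times fixed nondegenerate intervals, and each contributes at least $\mu+o(1)$. This proves the lower bound. Coordinatewise estimation gives $\rho_w(mT)\le p\bar\rho$. □

## 4. Asymptotics and examples

*Asymptotics.* Proposition 3 is sharp in two situations.

**THEOREM 5.** *Let $T$ be a Lipschitz domain. Suppose that* (a) *$\overline T\subset(0,\infty)^p$, or* (b) *$w$ is subcritical. Then*

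$$\rho_w(mT)=p\mu-a\lambda_\kappa(T)/m+o(m^{-1}).\tag{11}$$

*In case* (b), *necessarily $\kappa>0$.*

PROOF. *A univariate rule.* In case (a), let $\delta^*(x)=(x+b)1\{x\ge1\}$.

In case (b), take $g$ and $\eta$ from Definition (iv). The Bayes risk computed in Proposition 3 gives

$$a\int(4tu'^2+\kappa u^2/t)\ge\eta\int u^2/t$$

for all $u\in C_0^\infty(0,\infty)$. Wide bumps in $\log t$ show that $\kappa\ge\eta/a>0$.

By Lemma 1, $2\tau g'+(g-b)^2-\kappa\le-\eta'$ for large $\tau$, with $0<\eta'\le\kappa$. Put

$$g_n=b+\chi(\log x/\log n)(g-b).$$

The functions $N_{g_n}$ are uniformly bounded. By convexity of the square, $g_n$ satisfies the same inequality up to $O(1/\log n)$. For large $n$, the corresponding risk is therefore at most $\mu-a\eta'/(2\tau)$ on $[\tau_1,\infty)$, with $\tau_1$ independent of $n$. On $(0,\tau_1]$ it converges uniformly to the original risk, since only values $x>n$ are changed and $w$ grows polynomially. We obtain a rule $\delta^*$ that satisfies Definition (iv), with a new $\eta$, and equals $x+b$ for large $x$.

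*An approximate eigenfunction.* Let $q_n(t)=\kappa/t$ in case (a), and $q_n(t)=\kappa/(t+1/n)$ in case (b). Let $\ell_n$ and $U_n>0$ be the principal Dirichlet eigenvalue and normalized eigenfunction of $-\Delta+\sum_iq_n(|\omega_i|^2)$ on the $1/n$-neighborhood of $\Omega_2$. By uniqueness, $U_n$ is invariant under rotations of each $\omega_i$.

We claim that $\liminf\ell_n\ge\lambda_\kappa(T)$. Extended by zero, the $U_n$ are bounded in $H^1(R^{2p})$. Along a subsequence realizing the lower limit, they converge weakly in $H^1$ and strongly in $L^2$ to a function $U$ vanishing off $\overline\Omega_2$. The Lipschitz assumption gives $U\in H_0^1(\Omega_2)$, and lower semicontinuity gives

$$\int|\nabla U|^2+\kappa\sum_i\int U^2/|\omega_i|^2\le\liminf\ell_n.$$

In both cases $\int U^2/|\omega_i|^2<\infty$. Hence multiplication by $\prod_i\{1-\chi(k|\omega_i|^2)\}$ changes the left side by $o(1)$ as $k\to\infty$. For fixed $k$, approximate $U$ in $H^1$ by rotation-invariant members of $C_0^\infty(\Omega_2)$ and multiply by this cutoff. In the variables $t_i=|\omega_i|^2$, this produces test functions for (9), and the claim follows.

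Fix $n$. A smooth function that is even in each variable is a smooth function of their squares [Whitney (1943)]. So $2\log U_n=F(t)$ near $\overline T$ for some $F\in C_0^\infty(R^p)$. Put $\zeta_i=t_iD_iF$ and $A_i=2D_i\zeta_i+\zeta_i^2/t_i$. The $A_i$ are bounded, and the eigenvalue equation becomes

$$\sum_i\{A_i(t)-q_n(t_i)\}=-\ell_n\quad\text{on }\overline T.\tag{12}$$

*The estimator.* Let $\tilde\zeta_i=\{1-\chi(t_i/\sigma)\}\zeta_i$ and define $\tilde A_i$ accordingly. Then $\tilde A_i$ is bounded independently of small $\sigma$, and equals $A_i$ when $t_i\ge2\sigma$. Use

$$\delta_i(x)=\delta^*(x_i)+\tilde\zeta_i(x/m),$$

and let $R_i$ be the risk of this coordinate at $\tau=mt$. Apply Lemma 1 conditionally on the other counts. Since $X/m\to t$ in probability, uniformly on $T$, we get

$$m(R_i-\mu)=a\{\tilde A_i(t)-\kappa/t_i\}+o(1)\quad\text{uniformly for }t_i\ge\sigma/2.$$

In case (a), choose $\sigma$ so that every $t_i>2\sigma$ on $\overline T$. In case (b), if $t_i<\sigma/2$, then $R_i$ differs from $R(\delta^*,mt_i)$ by a uniformly exponentially small amount. Thus $m(R_i-\mu)\le-\eta/\sigma$ there for large $m$. Because $\kappa>0$, a sufficiently small $\sigma$ then gives, throughout $T$ and in either case,

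$$m(R_i-\mu)\le a\{A_i(t)-q_n(t_i)\}+o(1).$$

Sum over $i$, use (12), and let $n\to\infty$. Proposition 3 supplies the reverse inequality. □

*Necessity of $\kappa=0$.* Suppose that $\rho_w(mT)=c_0-c_1\lambda(\Omega_2)/m+o(m^{-1})$ for all Lipschitz domains in $R_+^p$. By Theorem 5(a), $c_1\lambda_0(T)=a\lambda_\kappa(T)$ for small balls $T$ about $(1,\dots,1)$. As they shrink, $\lambda_0\to\infty$ and $\lambda_\kappa-\lambda_0\to p\kappa$. Hence $c_1=a$ and $\kappa=0$.

*Effective dimension.* For $\kappa=\nu^2$ with $\nu>0$, put $u=\tilde u\prod_it_i^{\nu/2}$. Integration by parts turns the quotient in (9) into

$$\int\sum_i4t_i(D_i\tilde u)^2\prod_jt_j^\nu\,dt\Big/\int\tilde u^2\prod_jt_j^\nu\,dt.$$

With $t_i=r_i^2$, this is the Dirichlet quotient for functions radial in each of $p$ blocks of dimension

$$d=2+2\sqrt\kappa .$$

If $d$ is an integer, then $\lambda_\kappa(T)=\lambda(\Omega_d)$. Indeed, the principal eigenfunction of $\Omega_d$ is radial in each block, and the sets $\{\omega_i=0\}$ have zero capacity.

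EXAMPLE A. *Simplexes and rectangles.* Let $j_n$ be the first positive zero of the Bessel function $J_n$. On the simplex $\{s=\sum t_i<1\}$ the positive eigenfunction is $\tilde u=s^{-n/2}J_n(j_n\sqrt s)$, with $n=p(1+\nu)-1$. Thus $\lambda_\kappa=j^2_{p(1+\nu)-1}$. On $\prod_i[0,l_i)$, separation of variables gives $\lambda_\kappa=j_\nu^2\sum_il_i^{-1}$.

EXAMPLE B. *Power losses.* For $w=|z|^q$, $q>1$, we have $a=q\mu/2$ and $\kappa=(2-q)/36$. So $q=2$ is the only such power with a polydisc expansion, and Theorem 4 applies to every $q>2$. Theorem 7 below shows that powers slightly less than 2 are subcritical. For these,

$$\rho_w([0,m])=E|Z|^q\Big\{1-\frac{q\,j_\nu^2}{2m}\Big\}+o(m^{-1}),\qquad\nu=\frac{\sqrt{2-q}}6.$$

EXAMPLE C. *Losses that ignore small errors.* Let $w=(|z|-c)_+^2$ and $\theta_c=c\phi(c)/P(Z>c)$. Then $E_*Z^2=1+\theta_c$ and $E_*Z^4=3+(3+c^2)\theta_c$. Therefore

$$36\kappa=\theta_c(\theta_c-c^2)\sim c^2\qquad(c\to\infty).$$

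The effective dimension is continuous in $c$ and asymptotic to $c/3$.

**THEOREM 6.** *The loss $(|z|-c)_+^2$ is subcritical for all sufficiently large $c$. Consequently, for every sufficiently large integer $d$ there is a $c$ such that, for every $p$ and every Lipschitz domain $T$,*

$$\rho_w(mT)=p\mu-a\lambda(\Omega_d)/m+o(m^{-1}).$$

The proof, in the Appendix, uses an explicit estimator defined through a logarithmic mean.

## 5. The transition at quadratic loss

For $v\in\mathcal V$, with $v_k=E\,v(Z)\mathrm{He}_k(Z)$, put

$$\psi(\tau)=E_\tau v\Big(\frac{X-\tau}{\sqrt\tau}\Big)-Ev(Z),\qquad\alpha=\frac{v_4}{24}+\frac{v_6}{72}.$$

The function $\psi$ extends continuously to $\tau=0$, and the proof of Lemma 1 gives $\psi(\tau)=\alpha/\tau+O(\tau^{-3/2})$. Hence we may define

$$\beta=\lim_{N\to\infty}\Big\{\int_0^N\psi(\tau)\,d\tau-\alpha\log N\Big\}-\frac{v_4}6.$$

For $w=z^2+\varepsilon v$, (4) gives

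$$a=1+O(\varepsilon),\qquad b=-\varepsilon v_4/12+O(\varepsilon^2),\qquad\kappa=-\alpha\varepsilon+O(\varepsilon^2).$$

As an example, $v=\cos z-1$ has $\alpha=e^{-1/2}/36$.

**THEOREM 7.** *Let $v\in\mathcal V$ have $\alpha>0$, and let $w=z^2+\varepsilon v$.*

(i) *For $\varepsilon<0$ close enough to $0$, $w$ is subcritical, and so $\bar\rho=\mu$. The same is true of $|z|^q$ for $q<2$ close enough to $2$.*

(ii) *As $\varepsilon\downarrow0$, with $\gamma_E$ Euler's constant,*

$$\bar\rho-\mu\ \sim\ 4\exp\Big\{\frac\beta\alpha-2\gamma_E-\frac\pi{\sqrt{\alpha\varepsilon}}\Big\}.\tag{13}$$

Thus the excess risk is positive but smaller than every power of $\varepsilon$. The proof needs one lemma for small means and one for large means.

**LEMMA 8.** *Let $H$ be continuous on $[0,\infty)$, with $H(\tau)\le-\tau^{-2}$ for large $\tau$ and $-\infty\le\int_0^\infty H<0$. There is a finitely supported $G$ with $G(0)=0$ and $H+PG<0$ on $[0,\infty)$.*

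PROOF. Choose a continuous, strictly negative $H_1$ such that $H_1-H$ has compact support and integral zero. The functions $PG$ are exactly the products of $e^{-\tau}$ with polynomials that have integral zero.

Polynomials times $e^{-\tau/2}$ are uniformly dense among continuous functions vanishing at infinity. Indeed, the Laplace transform of an annihilating measure vanishes to infinite order at $1/2$, and so vanishes identically. Thus $H_1-H$ can be approximated within $\eta e^{-\tau/2}$ by a polynomial times $e^{-\tau}$. Correcting the integral by a multiple of $e^{-\tau}$ gives $|H+PG-H_1|\le3\eta e^{-\tau/2}$. Take $\eta$ small. □

**LEMMA 9.** *Let $\ell=4e^{-2\gamma_E}$ and $\eta>0$. There is a smooth positive $f_0$ on $(0,\infty)$, equal to $\log^2t$ near $0$ and proportional to $t^{-2}$ near $\infty$, with the following property. If $\Gamma=tf_0'/f_0$ and $Q=2\Gamma'+\Gamma^2/t$, then $Q$ is bounded, vanishes near $0$, and satisfies*

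$$\sup Q\le\ell+\eta,\qquad\int Qf_0\ge(\ell-\eta)\int f_0.$$

PROOF. Let $U=2K_0(\sqrt{\ell t})$, with $K_0$ the modified Bessel function, and let $\Gamma_0=2tU'/U$. Bessel's equation gives $2\Gamma_0'+\Gamma_0^2/t=\ell$. At zero, the choice of $\ell$ gives $U=\log(1/t)+O(t\log t)$ and $\Gamma_0=2/\log t+O(t)$. At infinity, $\Gamma_0\sim-\sqrt{\ell t}$.

For large $A$ put $\Gamma=\xi\Gamma_0+(1-\xi)\Gamma_1$. For $t<1$ take $\Gamma_1=2/\log t$ and $\xi=\chi(\log(1/t)/\log A)$. For $t\ge1$ take $\Gamma_1=-2$ and $\xi=\chi(t/A)$. Then

$$Q=\xi\ell+(1-\xi)Q_1+2\xi'(\Gamma_0-\Gamma_1)-\xi(1-\xi)(\Gamma_0-\Gamma_1)^2/t,$$

where $Q_1$ is $0$ or $4/t$, respectively. As $A\to\infty$, $Q$ is uniformly bounded, is at most $\ell+o(1)$, and equals $\ell$ on $[1/A,A]$.

Define $f_0$ from $\Gamma$ with the stated normalization. Then $f_0=(1+o(1))U^2$ uniformly on $(0,A]$, and $f_0(t)\le f_0(A)(A/t)^2$ beyond $A$. So the mass of $f_0$ outside $[1/A,A]$ tends to zero. □

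PROOF OF THEOREM 7(i). Write $w=z^2+\varepsilon v_\varepsilon$, where $v_\varepsilon=v$ or $v_\varepsilon=(|z|^{2+\varepsilon}-z^2)/\varepsilon$. In both cases $v_\varepsilon\ge-C$ and $|v_\varepsilon'|\le C(1+z^2)$.

There are $\alpha'>0$ and $N\ge1$ such that the associated $\psi_\varepsilon$ satisfies $\psi_\varepsilon(\tau)\ge\alpha'/\tau$ for $\tau\ge N$ and all small $|\varepsilon|$. For powers, this follows from expansion (17) of the Appendix, whose coefficient tends to $1/36$. The expansion is uniform in $\varepsilon$: with $z^2\log|z|$ as the value at $\varepsilon=0$, the function $v_\varepsilon''$ depends continuously on $\varepsilon\in[-1/2,0]$ in $L^1_{\rm loc}$, with a common polynomial bound at infinity.

Choose a continuous $H$ that is at least $Ev_\varepsilon(Z)-\inf v_\varepsilon$ on $[0,N]$ for all small $|\varepsilon|$, and at least $-\alpha'/\tau$ beyond $N$, with equality for large $\tau$. Take $G$ from Lemma 8 and put $\delta(x)=x+|\varepsilon|G(x)$. By (5), and because $G$ has finite support,

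$$R(\delta,\tau)-\mu\le|\varepsilon|(H+PG)(\tau)+C\varepsilon^2e^{-\tau/2}.$$

Since $H+PG\le-\eta/(1+\tau)$ for some $\eta>0$, the loss is subcritical for small $|\varepsilon|$. □

PROOF OF THEOREM 7(ii). *A prior and an estimator.* Put $s=\sqrt{-\kappa}$, so that $\pi/s=\pi/\sqrt{\alpha\varepsilon}+o(1)$. Fix $\beta'\ge\beta$ and set

$$M=e^{\pi/s-\beta'/\alpha},\qquad t=(1+\tau)/M,\qquad L=\log(1/t).$$

Take $f_0$ from Lemma 9 and $\sigma<1/2$ with $f_0=\log^2t$ on $(0,2\sigma]$. Define

$$f(\tau)=f_0(t)\Big(\frac{\sin(sL/2)}{sL/2}\Big)^{2\chi(t/\sigma)},\qquad\gamma(\tau)=(1+\tau)\frac{f'(\tau)}{f(\tau)},$$

where the last factor in $f$ is read as 1 for $t\ge2\sigma$. For $t\le\sigma$,

$$\gamma(\tau)=-s\tan\Big[\frac s2\{\log(1+\tau)+\beta'/\alpha\}\Big],\qquad2(1+\tau)\gamma'+\gamma^2+s^2=0.$$

For $t\ge\sigma$, the difference $\gamma-\Gamma(t)$ is supported in $[\sigma,2\sigma]$ and is $O(s^2)$, as are its first two $t$-derivatives. Hence, uniformly in $\tau\ge0$,

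$$2\gamma'+\frac{\gamma^2+s^2}{1+\tau}=\frac{Q(t)+O(s^2)}M.\tag{14}$$

When $1+\tau\le M^{9/10}$, the argument of the tangent stays away from $\pi/2$. There $|\gamma|\le Cs^2\{1+\log(1+\tau)\}\le Cs$. Elsewhere $\gamma$ and its scaled derivatives are bounded, and $\varepsilon(1+\tau)^{1/8}\ge1$. Thus

$$|\gamma|+(1+\tau)|\gamma'|+(1+\tau)^2|\gamma''|\le C\min\{1,\varepsilon(1+\tau)^{1/8}\}.\tag{15}$$

For a fixed finitely supported $G$ with $G(0)=0$, let $\delta(0)=0$ and

$$\delta(x)=x+b+\gamma(x)+\varepsilon\{x^{-1/4}+G(x)\},\qquad x\ge1.$$

*The risk.* We have $|\delta(x)-x|\le C\varepsilon x$ and $(\delta(x)-x)/\varepsilon\to G_1(x)+G(x)$, where $G_1(0)=0$ and

$$G_1(x)=-\frac{v_4}{12}-\frac{\alpha\log(1+x)+\beta'}2+x^{-1/4},\qquad x\ge1.$$

Put $H=\psi+PG_1$. Since $PG_1=2(E_\tau G_1)'$,

$$\int_0^\infty H=\beta-\beta',\qquad H(\tau)=-\tfrac12\tau^{-5/4}+O(\tau^{-3/2}).$$

By (5) and the Lipschitz property of $v$, $\{R(\delta,\tau)-\mu\}/\varepsilon\to H+PG$ uniformly on bounded sets. For large $\tau$, Lemma 1(ii), (14) and (15) give

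$$R(\delta,\tau)-\mu=\frac{Q(t)+o(1)}M-\frac\varepsilon2\tau^{-5/4}+O\big(\varepsilon(\varepsilon+|\gamma|)\tau^{-5/4}+\varepsilon\tau^{-11/8}\big).$$

Here $\gamma=O(s)$ if $1+\tau\le M^{9/10}$, and $\tau^{-5/4}=o(1/M)$ otherwise. Split at a large fixed value of $\tau$, let $\varepsilon\to0$, and then let the splitting point increase. This yields, uniformly in $\tau>0$,

$$R(\delta,\tau)-\mu=\varepsilon(H+PG)(\tau)+\frac{Q(t)}M+o\big(\varepsilon(1+\tau)^{-5/4}\big)+o(M^{-1}).\tag{16}$$

*Upper bound.* Let $\beta'>\beta$. Lemma 8 and the behavior of $H$ at infinity give a $G$ with $H+PG\le-\eta'(1+\tau)^{-5/4}$ for some $\eta'>0$. By (16),

$$\limsup M(\bar\rho-\mu)\le\ell+\eta.$$

*Lower bound.* Take $\beta'=\beta$ and $G=0$. We have $f\le C/\varepsilon$, and $\varepsilon f(\tau)\to4/\alpha$ for fixed $\tau$. Also $f\le f_0(t)$, with ratio tending to 1 for fixed $t$. Dominated convergence in (16) gives

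$$\int\{R(\delta,\tau)-\mu\}f\,d\tau\to\frac4\alpha\int H+\int Qf_0=\int Qf_0,\qquad\frac1M\int f\to\int f_0.$$

It remains to show that no estimator improves the first integral by more than $o(1)$. We use (7). At $x=0$ the value $\delta(0)=0$ is optimal, since any other value makes $\Psi_0$ infinite.

Let $x\ge1$ and $y=\delta(x)-x$, so that $y-\gamma(x)=O(\varepsilon)$. Since $\gamma$ is bounded, $|\log\{f(V)/f(x)\}|\le C|\log\{(1+V)/(1+x)\}|$. Integration by parts and (15) show that the contribution of $z^2$ to $\Psi_x'(y)$ is

$$2E\Big[f(V)\Big\{\frac yV-\frac{\gamma(V)}{1+V}\Big\}\Big]=\frac{f(x)}x\big\{2(y-\gamma(x))+O(\varepsilon x^{-3/8})\big\}.$$

By Lemma 2 with $B=Cf(x)$, the contribution of $\varepsilon v$ is

$$\frac{\varepsilon f(x)}x\big\{v_2(y-\gamma(x))+v_4/6+O(x^{-1/2})\big\}.$$

For bounded $x$, this last estimate follows directly from the boundedness of $v'$. The two main terms add to $w_2(y-\gamma(x)-b)f(x)/x$. Hence $|\Psi_x'(y)|\le C\varepsilon f(x)x^{-5/4}$.

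Since $w''\ge1$ for small $\varepsilon$, we have $\Psi_x''\ge E[f(V)/V]\ge f(x)/(Cx)$ everywhere. Therefore

$$\sum_{x\ge1}\{\Psi_x(\delta(x)-x)-\inf\Psi_x\}\le C\varepsilon^2\sum_{x\ge1}f(x)x^{-3/2}=O(\varepsilon).$$

It follows that $\liminf M(\bar\rho-\mu)\ge\ell-\eta$. Letting $\eta\downarrow0$, and $\beta'\downarrow\beta$ in the upper bound, proves (13). □

## 6. Discussion

Second-order minimax expansions for Gaussian means go back to Levit (1980) and Bickel (1981). Levit (1982, 1985) developed the theory for more general regular problems and linked it to positive solutions of elliptic and Schrödinger equations. Proposition 3 and Theorem 5(a) are computations within that circle of ideas, and we claim no new method for them. The treatment of coordinate faces under quadratic loss is due to Johnstone and MacGibbon (1992, 1993). Later Poisson work, such as MacGibbon (2010) and Stoltenberg and Hjort (2019), also uses quadratic losses. We know of no earlier counterpart of Theorems 4, 5(b), 6 or 7.

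REMARK 1. Attractive inverse-square potentials are classical in quantum mechanics [Case (1950)]. The scale $e^{-c/\sqrt\varepsilon}$ beyond their critical coupling is also familiar; see Kaplan, Lee, Son and Stephanov (2009). That analogy suggests the exponent in (13). It does not supply the constant $\beta$, which depends on the exact Poisson distribution at every mean.

REMARK 2. The prior in the proof of Theorem 7(ii) spreads over means of order $e^{\pi/\sqrt{\alpha\varepsilon}}$. Near quadratic loss, the excess risk is thus very small and would be hard to detect numerically.

REMARK 3. We have not classified all losses. For domains meeting a face, we determine the second-order term only for subcritical losses, and we do not assert that $\kappa>0$ implies subcriticality. Theorems 6 and 7(i) realize all effective dimensions that are large or slightly above 2. The intermediate range remains open, as does the case of nonquadratic losses with $\kappa=0$ on such domains.

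## APPENDIX

PROOF OF LEMMA 1. Put $h=\tau^{-1/2}$, $z=h(x-\tau)$, $y=g(\tau)$ and $\theta=\tau g'(\tau)$. The region $|z|>\log\tau$ contributes less than any power of $h$. On its complement, Stirling's formula gives

$$p_\tau(x)=h\phi(z)\{e_h(z)+O(h^3(1+|z|^9))\},$$

where

$$e_h=1+\frac h6\mathrm{He}_3+h^2\Big(\frac{\mathrm{He}_4}{24}+\frac{\mathrm{He}_6}{72}\Big).$$

Also $h(\delta(x)-\tau)=(1+h^2\theta)z+hy+O(h^3z^2)$. So the risk equals $h\sum F(z)+O(h^3)$, where the sum runs over a lattice of span $h$ and

$$F(z)=w((1+h^2\theta)z+hy)\,\phi(z)e_h(z).$$

The map $(h,\theta,y)\mapsto F''$ is continuous into $L^1$, so these second derivatives lie in a compact set. The Riemann–Lebesgue lemma gives $\hat F(\xi)=o(\xi^{-2})$ uniformly. Poisson summation then gives $h\sum F=\int F+o(h^2)$.

Taking the argument of $w$ as the variable of integration shows that $\int F$ is smooth in the parameters. Its Taylor expansion yields

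$$R=w_0+h^2\Big\{w_2\theta+\frac{w_2y^2}2+\frac{w_4y}6+\frac{w_4}{24}+\frac{w_6}{72}\Big\}+o(h^2),\tag{17}$$

which is (6).

For (ii), note that (17) is linear in $w$. For $v\in\mathcal V$, the same argument has $F'''$ bounded in $L^1$, so the remainder is $O(h^3)$. For $z^2$ use (5), with $G(x)=\delta(x)-x$. On $|X-\tau|\le\tau/2$, the variable

$$2\{G(X+1)-G(X)\}+G(X+1)^2/(X+1)$$

differs from $2g'(\tau)+g(\tau)^2/\tau$ by $O(\varepsilon\tau^{-15/8}(1+|X-\tau|))$. The complementary event has exponentially small probability, and both quantities are $O(\varepsilon)$ there. Taking expectations gives $O(\varepsilon\tau^{-11/8})$. □

PROOF OF LEMMA 2. Put $h=(x+y)^{-1/2}$, $V=h^{-2}e^{-\theta}$ and

$$S=(x+y-V)/\sqrt V=2h^{-1}\sinh(\theta/2).$$

The density of $\theta$ is proportional to $\exp\{(y-1)\theta-h^{-2}(e^{-\theta}-1+\theta)\}$. Hence, on $|z|\le\log x$, the density of $S$ is

$$\phi(z)\big\{1+h[z^3/6+(y-1)z]+O\big(h^2(1+y^2)(1+z^6)e^{2|z|}\big)\big\}.$$

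The remaining region contributes at most $B$ times an arbitrarily high power of $h$. On the central region,

$$V^{-1/2}=h\{1+hS/2+O(h^2S^2)\},$$

$$f(V)=f(x)-hSxf'(x)+O\big(h^2\{|yxf'(x)|+B(1+S^2)\}\big).$$

Substitute these into $\Psi_x'(y)=E[w'(S)V^{-1/2}f(V)]$. Now use $Ew'(Z)=0$, $EZw'(Z)=w_2$ and $E(Z^3-3Z)w'(Z)=w_4$, together with $xh^2=1+O(|y|/x)$. □

PROOF OF THEOREM 6. By Theorem 5 and Example C, only subcriticality needs proof. Constants below do not depend on $c\ge1$. Note that $\mu\asymp\phi(c)/c^3$.

*The estimator.* An estimate $\hat\tau>0$ incurs no loss exactly when $\tau\in[\tau_-,\tau_+]$, where

$$\sqrt{\tau_\pm}=\sqrt{\hat\tau+c^2/4}\pm c/2.$$

Equivalently, $\tau_\pm=\hat\tau e^{\pm\theta}$ with $2\sqrt{\hat\tau}\sinh(\theta/2)=c$. Let $\delta(0)=0$, and define $\hat\tau=\delta(x)$ for real $x>0$ by

$$x=\frac{\tau_+-\tau_-}{\log(\tau_+/\tau_-)}=\hat\tau\,\frac{\sinh\theta}\theta=:\hat\tau\,\Lambda(c^2/\hat\tau).\tag{18}$$

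The logarithmic mean increases from 0 to $\infty$ with $\hat\tau$, and $\Lambda(u)=1+u/6+O(u^2)$ is analytic at 0. So $\delta$ is well defined and regular, and $0\le\delta(x)\le x$.

Let $I(x,\tau)=x\log(x/\tau)-x+\tau$. As in Chernoff's (1952) testing problem, (18) balances two exponents: $I(x,\tau_-)=I(x,\tau_+)$. Averaging them gives

$$I(x,\tau_\pm)=c^2/2+I(x,\hat\tau).\tag{19}$$

Put $r=c/\sqrt\tau$. We treat $r\le r_0$ and $r\ge r_0$ separately, for a small absolute constant $r_0$.

*Large means.* Write $\delta(x)=\tau(1+ry)$, so that the loss is $c^2(|y|-1)_+^2$. Fix a small $\sigma>0$, and take $r_0$ small relative to $\sigma$. On $1\le|y|\le\sigma/r$, (18) gives

$$x/\tau=1+ry+r^2/6+O(r^4),\qquad dx/dy=\tau r\{1+O(r^4)\}.$$

Taylor expansion then gives

$$\frac{I(x,\tau)}{c^2}=\frac{y^2}2+\frac{r(y-y^3)}6+\frac{r^2}{72}+\frac{r^2y^2(y^2-1)}{12}+O(r^3|y|^5).$$

In terms of $z=c^2(y^2-1)/2\ge0$, this is

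$$I=\frac{c^2y^2}2+\frac{c^2r^2}{72}-\frac{ryz}3+O(r^2y^2z+c^2r^3).$$

For small $\sigma$ and $r_0$ it follows that

$$\frac{e^{-I}}{\sqrt{2\pi x}}\frac{dx}{dy}\le e^{-c^2r^2/100}\,c\phi(cy)\Big\{1+ry\Big(\frac z3-\frac12\Big)+Cr^2y^2(1+z)^2e^{z/2}\Big\}.\tag{20}$$

The loss is at most $z^2/c^2$. Changing variables to $z$ shows that

$$\int_{|y|>1}c^{-1}y^2(1+z)^4e^{z/2}\phi(cy)\,dy\le C\phi(c)/c^3\le C\mu.\tag{21}$$

Let $F(x)$ be the loss times $(2\pi x)^{-1/2}e^{-I}$, on the interval $J=\{x:|ry|\le\sigma\}$. By Stirling's inequality, $F(x)$ bounds the contribution of an integer $x\in J$ to the risk. The term in (20) that is odd in $y$ integrates to zero against the loss. So (21) gives

$$\int_JF\le\mu(e^{-c^2r^2/100}+Cr^2).$$

To pass to the sum, note that for $|y|>1$ in $J$, with primes denoting $x$-derivatives,

$$y'=O(r/c^2),\quad y''=O(r^3/c^4),\quad I'=O(r|y|),\quad I''=O(r^2/c^2).$$

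Thus $|F''|\le Cr^2c^{-2}y^2(1+z)^2x^{-1/2}e^{-I}$ there, while $F=0$ for $|y|\le1$. By (20) and (21), $\int_J|F''|\le Cr^2\mu$. Since $F'$ is absolutely continuous, the Euler–Maclaurin formula bounds the difference between sum and integral by $Cr^2\mu$ plus endpoint terms.

These terms, and the risk arising outside $J$, involve only $|x/\tau-1|\ge\sigma/2$. They are at most $Ce^{-k_1\tau}$, with $k_1>0$ depending only on $\sigma$. As $\tau=c^2/r^2$, this is at most $Cr^2\mu$ when $r_0$ is small. Altogether,

$$R(\delta,\tau)/\mu\le e^{-c^2r^2/100}+Cr^2\le1-\tfrac12\min(c^2r^2/100,1)+Cr^2.$$

Decrease $r_0$ so that $(C+1)r_0^2\le1/2$, and take $c^2\ge200(C+1)$. Then

$$R(\delta,\tau)\le\mu(1-c^2/\tau)\qquad(\tau\ge c^2/r_0^2).\tag{22}$$

*Small means.* Let $r\ge r_0$. A loss occurs only if $X>x_+$ or $X<x_-$, where $\tau_\mp(x_\pm)=\tau$. The second event is absent if $r\ge1$. At these thresholds $\theta\ge\log(1+r_0)$.

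The ratio $I(x,\hat\tau)/c^2$ is a positive continuous function of $\theta$ alone, and tends to $1/2$ as $\theta\to\infty$. It is therefore at least some $k>0$ at the thresholds. By (19) and Chernoff's inequality, the probability of a loss is at most $2e^{-(1/2+k)c^2}$.

The loss is at most $(X^2+\tau^2)/\tau$, and $\tau\le c^2/r_0^2$. If $\tau\ge e^{-kc^2/2}$, Hölder's inequality bounds the risk by $Cc^Ce^{-(1/2+k/4)c^2}$.

If $\tau<e^{-kc^2/2}$, a loss at $x$ requires $x\ge1$ and $\tau<\tau_-(x)$. Its contribution is then at most

$$\frac{\tau^{x-1}\hat\tau^2}{x!}\le\frac{\tau_-^x\tau_+}{x!}\le\frac{(\sqrt x+c)^{2x+2}e^{-c^2}}{x!}.$$

Here we used $\tau_-^x=\tau_+^xe^{-(\tau_+-\tau_-)}$, $\tau_+-\tau_-\ge c^2$ and $\tau_-\le x$. Apply this bound for $x\le1+2/k$. The remaining terms sum to at most

$$\sum_{x>1+2/k}x^2\tau^{x-1}/x!\le Ce^{-c^2}.$$

Hence $R(\delta,\tau)\le\mu/2$ on $0<\tau\le c^2/r_0^2$ for large $c$. Together with (22), this proves subcriticality. □
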